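# EFFICIENCY AND HÖLDER CONTINUITY IN ROBUST LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

Davies (1993) showed that uniform Lipschitz continuity of a regression functional conflicts with efficiency. We determine how much continuity efficiency permits. The errors are normal, efficiency is measured by coverage and distance by Davies's strip metric. Functionals are linearly equivariant and are defined at all distributions not carried by a hyperplane through the origin. Section 2 gives an extension theorem. In Section 3 the largest Hölder exponent compatible with efficiency at all designs is shown to be $1/2$. It is attained by a high breakdown functional which equals least squares with any prescribed probability less than 1. In Section 4 the best Hölder constant at the standard normal model with $k$ carriers is shown to be asymptotic to $\sqrt{8\log k}$. In Section 5 an exponent $p\in(1/2,1)$ is shown to permit efficiency for leverages up to the order $n^{1/p-2}$, which is sharp. Section 6 gives the best rate of convergence, at a fixed high confidence level, for each exponent when the design points are i.i.d. with tail index $\nu<2$ in every direction.

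*Key words and phrases.* Hölder continuity, efficiency, leverage, breakdown point, linear equivariance.

## 1. Introduction.

1.1. *Contents.* Section 7 of Davies (1993) argues that it is continuity, rather than a high breakdown point, which costs efficiency in regression. Two examples support this. An estimator which switches between least squares and least median of squares is highly efficient at every design in general position. A locally uniformly Lipschitz functional, on the other hand, can be made arbitrarily inefficient by one good leverage point. We locate the boundary between the two examples.

Call $T$ *of order $p$* at a distribution if $\|T(Q)-T(Q')\|\le L\,d(Q,Q')^p$ for all pairs $Q,Q'$ near it, where $d$ is the strip metric. In particular, replacing $m$ of $n$ observations then moves $T$ by at most $L(m/n)^p$, even if the data are already contaminated. For normal errors and equivariant functionals we prove the following.

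(a) A functional of order $p>1/2$ at a single normal model has worst case efficiency tending to 0. There is a functional of order $1/2$ everywhere which equals least squares with probability at least $1-\delta$, for every $n>k$ and every design of full rank (Theorems 3.1 and 3.2).

(b) At the standard normal model, the least constant $L$ for which this is possible is $(1+o(1))\sqrt{8\log k}$ as $k\to\infty$. No smaller multiple of $\sqrt{\log k}$ permits any positive worst case efficiency (Theorems 4.1 and 4.2).

(c) For $1/2<p<1$ the agreement with least squares can be had for all designs whose largest leverage is $O(n^{1/p-2})$. At any larger order the worst case efficiency tends to 0 (Theorems 3.1 and 5.1).

(d) For i.i.d. design points with tail index $\nu<2$ in every direction, the best rate of a functional of order $p$, at a fixed confidence level above $3/4$, is

$$n^{-1/\nu}\quad\text{if }p\nu\le1,\qquad\qquad n^{-p(\nu-1)/((p+1)\nu-2)}\quad\text{if }p\nu>1$$

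(Theorem 6.1). Thus a Lipschitz functional can have the least squares rate $n^{-1}$ at a Cauchy design, but cannot improve on $n^{-1/2}$ for any $\nu\in(1,2)$.

All the functionals constructed have breakdown point at least $(1-\Delta_+)/3$, where $\Delta_+$ is the largest mass of a hyperplane through the origin. They are also Lipschitz at every normal model in the sense of Davies's Theorem 8.3, where one of the two distributions is the model itself. That form of Lipschitz continuity therefore does not conflict with efficiency. We estimate only the regression coefficients, and the constructions are not intended for computation.

1.2. *Earlier work.* The effect of leverage points on the efficiency of robust estimators was raised by Morgenthaler (1989) and Stefanski (1991). High breakdown has been combined with asymptotic efficiency by Yohai (1987) and Gervini and Yohai (2002), and with high finite sample efficiency by Bondell and Stefanski (2013) and Maronna and Yohai (2015). The last authors confine least squares to an $O(n^{-1/2})$ neighbourhood of a robust fit, and the same scale underlies Theorem 3.2. These papers do not study uniform continuity. Davies's Theorem 4.7 gives S-estimators the exponent $1/2$, but with one distribution fixed at the model.

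The closest recent work concerns stability under replacement of observations. Chakraborty, Luo and Barber (2026) study minimax risk when the effect of one observation is constrained. Iverson, Kamath, Mouzakis and Smith (2026) show that rate optimal estimators of a $k$-dimensional normal mean can be moved by the order $\eta+\sqrt{\eta k/n}$ by changing a fraction $\eta$ of a typical sample. They match this up to logarithms with an estimator that usually equals the sample mean. Brown et al. (2024) stabilize least squares under bounds on leverages and residuals. Here one functional serves all sample sizes and, in (a) and (b), all leverages, and continuity is required in a weak metric.

Several of our tools are borrowed. Extending a statistic from typical data is familiar in differential privacy [Kasiviswanathan, Nissim, Raskhodnikova and Smith (2013)]. Our extensions are equivariant forms of those of McShane (1934) and Minty (1970), the first combined with the Steiner point formula. The coupling in Lemma 3.1 is standard and is also used by Iverson et al. The mixture in Theorem 4.1 comes from sparse detection [Ingster (1997)]. Lemma 4.1 and its proof are a variant of the structural theorem of Clarkson, Wang and Woodruff (2019).

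1.3. *Notation.* Write $z=(x^T,y)^T\in\mathbb R^{k+1}$. The strip metric $d(P,Q)$, denoted $d_{\mathfrak H}$ by Davies, is the infimum of those $\eta>0$ for which

$$P(|\gamma^Tz|\le t)\le Q(|\gamma^Tz|\le te^\eta)+\eta\qquad\text{for all }\gamma\in\mathbb R^{k+1},\ t\ge0,\tag{1.1}$$

and likewise with $P$ and $Q$ interchanged. It is a linearly invariant pseudometric bounded by total variation. Its open balls are $B_\varepsilon(Q)$. Put

$$\Delta_+(Q)=\sup_{\gamma\ne0}Q(\gamma^Tz=0),\qquad \mathfrak W=\{Q:\Delta_+(Q)<1\}.$$

Then $|\Delta_+(P)-\Delta_+(Q)|\le d(P,Q)$. A functional $T:\mathfrak W\to\mathbb R^k$ is *equivariant* if every nonsingular map $(x,y)\mapsto(\Gamma x,\tau y+x^Tb)$ sends $T$ to $(\Gamma^T)^{-1}(\tau T+b)$. Invariance refers to the same group.

The *normal model* $Q_{G,\beta,\sigma}$ has $x\sim G$ and $y=x^T\beta+\sigma e$, where $e$ is standard normal and independent of $x$, $\sigma>0$, and $G$ is not carried by a proper subspace. At such a model $\Delta_+$ equals Davies's $\Delta$. We write $u(Q)$ for the distance from $Q$ to the set of all normal models.

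For $0<p\le1$ let $L_p(T,Q)$ be the limit as $\varepsilon\downarrow0$ of the least $p$-Hölder constant of $T$ on $B_\varepsilon(Q)$. Thus $T$ is of order $p$ at $Q$ if $L_p(T,Q)<\infty$. The class $\mathfrak T_p$ consists of the functionals with the following properties:

P1. $T$ is equivariant.

P2. $T$ is of order $p$ at every $Q\in\mathfrak W$.

P3. At each normal model $Q_0=Q_{G,\beta,\sigma}$ we have $\|T(Q)-\beta\|=O(d(Q,Q_0))$.

P4. $T$ is bounded on $B_\varepsilon(Q)$ whenever $\varepsilon<(1-\Delta_+(Q))/3$.

A *design* is an $n\times k$ matrix $X$ of rank $k$, $n>k$, with rows $x_i^T$ and empirical distribution $G_X$. Put

$$M=X^TX/n,\qquad |v|_X^2=v^TMv,\qquad h(X)=\max_i x_i^T(X^TX)^{-1}x_i .$$

A sample is identified with its empirical distribution $P$. Its least squares estimate is $\hat\beta$, its residuals are $r_i$, and $\hat\sigma^2=\sum r_i^2/n$. Primes refer to a second sample $P'$.

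Random samples have $y_i=x_i^T\beta+\sigma e_i$ with independent standard normal $e_i$. Probabilities concerning $T$ may be read as inner probabilities. Fix $0<\alpha<1$ and let $\Lambda_T(\theta)$ be the $\alpha$-quantile of $|\theta^T(T(P)-\beta)|$. Following Davies, put

$$\operatorname{eff}_\alpha(T,X)=\inf_{\|\theta\|=1}\Lambda_{\rm LS}(\theta)^2/\Lambda_T(\theta)^2 .$$

Let $z_\alpha$ be the $\alpha$-quantile of $|e_1|$. If $\mathbb P(T(P)=\hat\beta)\ge1-\delta>\alpha$, then the efficiency is at least $(z_\alpha/z_{\alpha+\delta})^2$, which tends to 1 as $\delta\downarrow0$.

The coordinate unit vectors are $\theta_1,\dots,\theta_k$. The positive constants $c$ and $C$ may change from line to line.

We use two standard inequalities. Suppose that a class of functions with envelope $F$ can be covered by $At^{-V}$ balls of $L_2(\mu)$-radius $t\|F\|_{L_2(\mu)}$, for all $0<t\le1$ and all finitely supported $\mu$. Vapnik–Cervonenkis (VC) subgraph classes have this property. Then for independent $z_i$

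$$\mathbb E\sup_f\Big|\sum_i\big(f(z_i)-\mathbb Ef(z_i)\big)\Big|\le C(A,V)\Big(\sum_i\mathbb EF(z_i)^2\Big)^{1/2}\tag{1.2}$$

[Pollard (1990), Section 7]. In particular $\mathbb E\,d(P,Q_{G_X,\beta,\sigma})\le C/\sqrt n$ uniformly in $X$. Secondly, for $\sigma=1$ the residual vector is an orthogonal projection of $e$. The Gaussian Poincaré inequality therefore gives, for Lipschitz $g_i$,

$$\operatorname{Var}\sum_i g_i(r_i)\le\sum_i\mathbb E\,g_i'(r_i)^2.\tag{1.3}$$

## 2. An extension theorem.

2.1. *A preliminary functional.* We apply a version of the dispersion functional of Davies's subsection 6.3 to the whole vector $z$. Let $q_\gamma$ be the quantile function of $|\gamma^Tz|$ under $Q$, and put

$$m(Q)=\frac{1+\Delta_+(Q)}2,\qquad N_Q(\gamma)=\int_0^{m(Q)}q_\gamma(t)\,dt .$$

Let $\Sigma(Q)$ be the second moment matrix of the uniform distribution on

$$\mathfrak K(Q)=\{z:|\gamma^Tz|\le N_Q(\gamma)\text{ for all }\gamma\}.$$

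It is equivariant under all nonsingular linear maps.

LEMMA 2.1. *If $\varepsilon<(1-\Delta_+(Q_0))/3$, then $\Sigma$ and $\Sigma^{-1}$ are bounded and Lipschitz on $B_\varepsilon(Q_0)$.*

PROOF. Put $6\tau=1-\Delta_+(Q_0)-3\varepsilon$. On the ball,

$$\Delta_+(Q_0)+\varepsilon+3\tau\le m(Q)\le1-\varepsilon-3\tau .$$

By compactness of the sphere, $\sup_{\|\gamma\|=1}Q_0(|\gamma^Tz|\le t)\to\Delta_+(Q_0)$ as $t\downarrow0$. This, tightness and (1.1) give $0<t_1<t_2$ such that, for all unit $\gamma$ and all $Q$ in the ball,

$$Q(|\gamma^Tz|\le t_1)\le m(Q)-2\tau,\qquad Q(|\gamma^Tz|\le t_2)\ge m(Q)+2\tau .$$

Hence $2\tau t_1\le N_Q(\gamma)\le t_2$, which proves boundedness.

If $d(Q,Q')<\eta\le\tau$, then the $t$-quantile under $Q'$ is at most $e^\eta q_\gamma(t+\eta)$, and $m(Q')\le m(Q)+\eta/2$. So $N_{Q'}(\gamma)\le e^\eta(N_Q(\gamma)+2\eta t_2)$. It follows that $\mathfrak K(Q')\subset e^{C\eta}\mathfrak K(Q)$, and conversely. Comparing integrals and volumes gives $\Sigma(Q')\le e^{(2k+4)C\eta}\Sigma(Q)$, and conversely. □

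With $\gamma_b=(-b^T,1)^T$, define $T_0(Q)$, $s_0(Q)>0$ and the positive definite matrix $W(Q)$ by

$$\gamma_b^T\Sigma(Q)\gamma_b=s_0(Q)^2\big(1+\|b-T_0(Q)\|_Q^2\big),\qquad\|v\|_Q^2=v^TW(Q)v .$$

The $\|\cdot\|_Q$-distance between two equivariant functionals is invariant. The reflection $y\mapsto2x^T\beta-y$ shows that $T_0(Q_{G,\beta,\sigma})=\beta$, so $T_0\in\mathfrak T_1$.

For a sample, $\gamma^T\Sigma\gamma\le N_P(\gamma)^2\le\int(\gamma^Tz)^2dP$. Therefore

$$s_0^2\big(1+\|\hat\beta-T_0\|_P^2\big)\le\hat\sigma^2,\qquad s_0^2W\le M.\tag{2.1}$$

The point $z_0=(0,\inf_bN_P(\gamma_b))$ lies in $\mathfrak K(P)$. Integrating over the subset $(z_0+\mathfrak K(P))/2$ gives

$$s_0^2\ge2^{-k-3}\inf_bN_P(\gamma_b)^2.\tag{2.2}$$

2.2. *Equivariant extension.* The next theorem reduces the construction of a functional to inequalities between typical samples.

THEOREM 2.1. *Let $\mathfrak G\subset\mathfrak W$ be nonempty and invariant, let $f:\mathfrak G\to\mathbb R^k$ be equivariant, and let $\eta:\mathfrak G\to[0,1]$ be invariant. Put $w=f-T_0$ and suppose $\|w(P)\|_P\le R$ on $\mathfrak G$. Suppose also that each $Q_0\in\mathfrak W$ has a neighbourhood in which*

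$$\|w(P)\|\le Cu(P),\qquad\|f(P)-f(P')\|\le C\big(d(P,P')+\eta(P)\big)^p\tag{2.3}$$

*for $P,P'\in\mathfrak G$. Then some $T\in\mathfrak T_p$ satisfies $\|T(P)-f(P)\|\le C(P)\eta(P)^p$ on $\mathfrak G$, with $C(\cdot)$ bounded near each point of $\mathfrak W$.*

PROOF. Let $w_Q(P)$ be the radial projection of $w(P)$ onto $\{v:\|v\|_Q\le R\}$. By Lemma 2.1 it is locally Lipschitz in $Q$, uniformly in $P$. Put $m(P,Q)=(d(P,Q)+\eta(P))^p$. Let $K(P)\ge0$ be the least number such that

$$\|w_Q(P)-w(Q)\|_Q\le K(P)\,m(P,Q)\quad\text{for }Q\in\mathfrak G,\tag{2.4}$$

$$\|w_Q(P)\|_Q\le K(P)\,m(P,Q)\quad\text{for }Q\in\mathfrak W\text{ with }d(P,Q)\ge u(P)/2.\tag{2.5}$$

Suppose that (2.3) and Lemma 2.1 hold on $B_\varepsilon(Q_0)$. Then $K$ is bounded on $\mathfrak G\cap B_{\varepsilon/2}(Q_0)$. Indeed, for $Q\in B_\varepsilon(Q_0)$ we use (2.3) and the fact that the projection is a contraction. For other $Q$ the left sides are at most $2R$, while $m(P,Q)\ge(\varepsilon/2)^p$.

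With $\|\cdot\|_Q^*$ the dual norm, define

$$g_Q(\theta)=\sup_{P\in\mathfrak G}\big[\theta^Tw_Q(P)-K(P)\,m(P,Q)\|\theta\|_Q^*\big]_+,$$

$$T(Q)=T_0(Q)+2W(Q)^{-1}\,\mathbb E\big[\theta\,g_Q(\theta)\big],\qquad\theta\sim N(0,W(Q)).$$

This satisfies P1. As $g_Q(\theta)\le R\|\theta\|_Q^*$, we have $\|T-T_0\|_Q\le2kR$, which gives P4.

On $B_{\varepsilon/4}(Q_0)$ a term with $P\notin B_{\varepsilon/2}(Q_0)$ vanishes unless $K(P)\le R(4/\varepsilon)^p$. The supremum may thus be restricted to a set on which $K$ is bounded. Hence $|g_Q(\theta)-g_{Q'}(\theta)|\le C\|\theta\|d(Q,Q')^p$ on this ball. The normal density depends smoothly on $W$, so P2 follows.

By (2.5), only those $P$ with $d(P,Q)<u(P)/2$ contribute to $g_Q$. They satisfy $u(P)\le2u(Q)$ and $d(P,Q)\le u(Q)$. Near a normal model, (2.3) therefore gives $\|T(Q)-T_0(Q)\|\le Cu(Q)$, and P3 follows.

Finally let $Q\in\mathfrak G$. Inequality (2.4) and the term $P=Q$ give

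$$0\le[\theta^Tw(Q)]_+-g_Q(\theta)\le K(Q)\,\eta(Q)^p\|\theta\|_Q^* .$$

Since $2W^{-1}\mathbb E\big[\theta[\theta^Tw]_+\big]=w$, this proves the last claim. □

## 3. Arbitrary designs.

3.1. *The lower bound.* When the design is understood we write $T(y)$ for the value of $T$ at the response vector $y$. Equivariance gives $T(y)-b=T(y-Xb)$.

LEMMA 3.1. *Given $X$, $b$ and a set $S$ of indices, there are random vectors $e\sim N(0,I)$ and $y$ such that*

$$y-Xb\sim N(\mu,I),\qquad\|\mu\|^2=\sum_{i\notin S}(x_i^Tb)^2 .$$

*They agree outside $S$, and the expected number of coordinates in which they differ is at most $\sum_{i\in S}\min(1,|x_i^Tb|)$.*

PROOF. Put $y_i=e_i$ outside $S$. For $i\in S$ couple $N(0,1)$ and $N(x_i^Tb,1)$ maximally, independently for different $i$. □

An event of probability $\pi$ under $N(0,I)$ has probability at least $\pi-\|\mu\|$ under $N(\mu,I)$. By the Cauchy–Schwarz inequality it also has probability at least $\pi^2\exp(-\|\mu\|^2)$.

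THEOREM 3.1. *Let $1/2<p\le1$, and let $T$ be equivariant and of order $p$ at some normal model. If $h_n\le1$ and $n^{2-1/p}h_n\to\infty$, then*

$$\inf\{\operatorname{eff}_\alpha(T,X):X\text{ has }n\text{ rows},\ h(X)\le h_n\}\to0 .$$

*In particular this holds for the class of all designs, $h_n=1$.*

PROOF. We may take the model to be $Q_{G,0,1}$. Put $m=\lceil1/h_n\rceil$. Then $m=o(n)$ and $(\sqrt m/n)^p=o(n^{-1/2})$.

Let $G'$ be $G$ conditioned on a ball of large radius $C_0$. By sampling from $G'$ and using (1.2), we can choose $n-m$ design points in this ball such that $\sum x_ix_i^T\ge cnI$ and their normal model tends to $Q_{G',0,1}$. Fix $K$ and add $m$ copies of $\sqrt{Kn/m}\,\theta_1$, with index set $S$. For large $n$ we have $h(X)\le h_n$ and $\Lambda_{\rm LS}(\theta_1)\le z_\alpha/\sqrt{Kn}$. If $C_0$ is large, then with probability tending to 1 the sample and all its modifications on $S$ lie in a ball on which $T$ is $p$-Hölder.

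Put $\alpha'=\alpha^2\exp(-C_0^2)$, fix an integer $N>1/\alpha'$ and let $\Lambda=1/(4N\sqrt n)$. Suppose that $\mathbb P(|\theta_1^TT(e)|\le\Lambda)\ge\alpha$ for infinitely many $n$. For $1\le j\le N$ apply Lemma 3.1 with $b=4j\Lambda\theta_1$. Since $\|\mu\|\le C_0$,

$$\mathbb P\big(|\theta_1^TT(y)-4j\Lambda|\le\Lambda\big)\ge\alpha'.$$

The expected number of changed responses is at most $\sqrt{Km}$, so $\sqrt n\,(T(y)-T(e))\to0$ in probability. Each of the $N$ disjoint events $\{|\theta_1^TT(e)-4j\Lambda|<2\Lambda\}$ therefore has probability at least $\alpha'-o(1)$. This is impossible.

Hence $\Lambda_T(\theta_1)\ge\Lambda$ for large $n$, and the efficiency is at most $16N^2z_\alpha^2/K$. As $N$ does not depend on $K$, the theorem follows. □

3.2. *Regular samples.* Let $\Psi(t,m)=\mathbb P(|e_1+m|\le t)$. For every $t$ it is largest at $m=0$, and

$$\Psi(t,m)\le\Psi(t,0)-c\min(1,m^2),\qquad1/2\le t\le2.\tag{3.1}$$

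LEMMA 3.2. *There are absolute constants $\eta_0$ and $C$ with the following property. If $d(Q_{G,0,1},Q_{G_1,\beta_1,\sigma_1})<\eta\le\eta_0$, then $|\sigma_1-1|\le C\eta$, and the densities of $|y|$ under the two models differ by at most $C\eta$.*

PROOF. The strips $\{|y|\le1\}$ and $\{|y-x^T\beta_1|\le\sigma_1\}$ give

$$\Psi(1,0)-\eta\le\int\Psi\big(e^\eta/\sigma_1,\ x^T\beta_1/\sigma_1\big)\,dG_1,\qquad\Psi(1,0)-\eta\le\Psi(e^\eta\sigma_1,0).$$

These imply $|\sigma_1-1|\le C\eta$. The first inequality and (3.1) then give $\int\min(1,(x^T\beta_1)^2)\,dG_1\le C\eta$. The conditional density of $|y|$ is a bounded even function of $x^T\beta_1$ with bounded second derivative, which proves the last claim. □

Consider a sample $P\in\mathfrak W$ of $n$ distinct nonzero points, no two of which lie on a line through the origin other than the $y$-axis. We call it *$R$-regular with parameters $(\beta,\sigma)$* if

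$$\sigma/R\le s_0(P),\qquad\hat\sigma\le R\sigma,\qquad|\hat\beta-\beta|_X\le R\sigma/\sqrt n,\tag{3.2}$$

$$d(P,Q_{G_X,\beta,\sigma})\le R/\sqrt n,\qquad u(P)\ge1/(R\sqrt n).\tag{3.3}$$

The $R$-regular samples form an invariant set, on which $\|\hat\beta-T_0\|_P\le R^2$ by (2.1). The last condition says that the sample fits no normal model too well. It keeps samples of very different sizes apart.

LEMMA 3.3. *For $\delta>0$ there is an $R=R(k,\delta)$ such that, for every design, the sample is $R$-regular with its true parameters with probability at least $1-\delta$.*

PROOF. Take $\beta=0$ and $\sigma=1$. The conditions on the position of the points hold almost surely. The three upper bounds follow from Markov's inequality and (1.2). For the two lower bounds it suffices to treat each fixed $n$, and then all large $n$ together.

Fix $n$. Some hyperplane $y=x^Tb$ contains a sample point, and it is null under every normal model. Thus $u(P)\ge1/n$. For any $k+1$ design points choose a unit vector $(c_i)$ with $\sum c_ix_i=0$. For every $b$, one of the corresponding $|y_i-x_i^Tb|$ is at least $|\sum c_ie_i|/\sqrt{k+1}$. The infimum over $b$ of the $(k+1)$th smallest absolute residual is therefore bounded away from 0 in probability, uniformly in $X$. As $\Delta_+(P)\ge k/n$, we have $m(P)\ge(k+\frac12)/n$. So $N_P(\gamma_b)$ is at least $1/(2n)$ times this residual, and (2.2) bounds $s_0$ from below.

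Now let $n$ be large and $d(P,Q_X)\le R_0/\sqrt n$, where $Q_X=Q_{G_X,0,1}$. For a small absolute $t$ we have $P(|y-x^Tb|\le t)\le1/4$ for all $b$. So $N_P(\gamma_b)\ge t/4$, and (2.2) applies again.

It remains to bound $u(P)$. For $0<\tau\le1$ put

$$A=\{1<|y|\le1+\tau\},\qquad Z_n=\sqrt n\,\big(P(A)-Q_X(A)\big).$$

Let $Q_1$ be a normal model with $d(P,Q_1)<1/\sqrt n$. Lemma 3.2 gives $|Q_1(A)-Q_X(A)|\le C\tau(R_0+1)/\sqrt n$. The density of $|y|$ under $Q_1$ is bounded, so (1.1) gives $|P(A)-Q_1(A)|\le Cd(P,Q_1)$. Hence either $u(P)\ge1/\sqrt n$ or

$$|Z_n|\le C\sqrt n\,u(P)+C\tau(R_0+1).$$

The law of $Z_n$ does not depend on $X$, and it tends to a normal law with variance at least $c\tau$. For small $\tau$ and large $n$ we thus have $|Z_n|>2C\tau(R_0+1)$ with probability as close to 1 as required. This bounds $\sqrt n\,u(P)$ from below. □

LEMMA 3.4. *Fix $Q_0\in\mathfrak W$, $R$ and $n_0$, and put $\varepsilon=(1-\Delta_+(Q_0))/7$. Let $P,P'\in B_\varepsilon(Q_0)$ be $R$-regular, and write $d=d(P,P')$.*

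(i) *We have $c\le\sigma\le C$, $M\ge cI$ and $\|\hat\beta-\beta\|+\|\hat\beta-T_0(P)\|\le C/\sqrt n\le CRu(P)$.*

(ii) *Either $\|\hat\beta-\hat\beta'\|\le C'd$, or*

$$\min(n,n')\ge n_0,\qquad c\le\frac{n'}n\le C,\qquad\frac{1-\Delta_+(Q_0)}{3\min(n,n')}\le d\le\frac C{\sqrt n}.\tag{3.4}$$

*The constants depend on $Q_0$ and $R$, and only $C'$ depends on $n_0$.*

PROOF. The bounds on $\sigma$, $M$ and $\hat\beta-\beta$ follow from Lemma 2.1, (2.1) and (3.2). If $R/\sqrt n<\varepsilon$, then Lemma 2.1 on $B_{2\varepsilon}(Q_0)$ gives $\|T_0(P)-\beta\|\le C/\sqrt n$. Otherwise $n$ is bounded and we use $\|\hat\beta-T_0\|_P\le R^2$. This proves (i).

For (ii) let $n\le n'$. By (i),

$$\|\hat\beta-\hat\beta'\|\le C(d+n^{-1/2}).\tag{3.5}$$

The first alternative thus holds if $d\ge1/(2R\sqrt n)$. Otherwise $1/(R\sqrt n)\le u(P)\le d+R/\sqrt{n'}$ gives $n'\le4R^4n$. If the lower bound on $d$ in (3.4) holds and $n<n_0$, then (3.5) again gives the first alternative.

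In the remaining case $d<(1-\Delta_+(P))/(2n)$. Every line through the origin lies in a hyperplane which contains no further points of either sample. Its masses under $P$ and $P'$ therefore differ by at most $d$. Let $n_1\ge n(1-\Delta_+(P))$ be the number of points of $P$ off the $y$-axis. A line through one of them shows that $1/n'\ge1/n-d>d$. So the two samples charge the same lines apart from the $y$-axis. The masses of that axis now give $n_1/n-n_1/n'\le d$, which forces $n'=n$.

All masses are now multiples of $1/n>d$, so the additive term in (1.1) can be dropped. The ordered values of $|\gamma^Tz|$ in the two samples thus agree up to a factor $e^d$. Their second moment matrices satisfy $e^{-2d}S\le S'\le e^{2d}S$. With $v=\hat\beta'-\hat\beta$ the normal equations give

$$|v|_{X'}^2=(v^T,0)(S'-S)\gamma_{\hat\beta}\le(e^{2d}-1)\,|v|_X\,\hat\sigma .$$

Hence $|v|_X\le Cd$, and the first alternative holds. □

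3.3. *The exponent $1/2$.* The critical exponent of Theorem 3.1 is attained.

THEOREM 3.2. *For every $\delta>0$ there is a $T\in\mathfrak T_{1/2}$ such that $\mathbb P(T(P)=\hat\beta)\ge1-\delta$ for all designs and all $\beta$ and $\sigma$.*

PROOF. Let $\mathfrak G$ be the set of $R$-regular samples, with $R$ as in Lemma 3.3. Under (3.4) we have $1/n\le Cd$, so (3.5) gives $\|\hat\beta-\hat\beta'\|\le C\sqrt d$. By Lemma 3.4, Theorem 2.1 applies with $f=\hat\beta$ and $\eta=0$. □

## 4. The best Hölder constant.

4.1. *The lower bound.* Let $Q_*=N(0,I_{k+1})$. We use one leverage point in each coordinate direction. The remaining data cannot detect a shift of a little less than $\sqrt{2\log k}$ standard errors in an unknown coordinate, and changing one leverage point reverses its sign.

THEOREM 4.1. *For $0<\varepsilon<1$ there is a $k_0(\alpha,\varepsilon)$ with the following property. If $k\ge k_0$, $T$ is equivariant and $\liminf_n\inf_X\operatorname{eff}_\alpha(T,X)>0$, then*

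$$L_{1/2}(T,Q_*)\ge(1-\varepsilon)\sqrt{8\log k}.$$

PROOF. Choose $n-k$ design points such that $n^{-1}\sum x_ix_i^T\to I$ and their normal model tends to $Q_*$. Add the leverage points $n\theta_1,\dots,n\theta_k$. Since $X^TX\ge n^2I$, the hypothesis gives $\mathbb P(|\theta^TT(e)|\le C/n)\ge\alpha$ for all unit $\theta$ and large $n$.

Apply this to $N\ge2k/\alpha$ fixed directions, any $k$ of which are linearly independent. With probability at least $\alpha-k/N$, at least $k$ of the events occur. Thus, with a new constant $C$,

$$\mathbb P(\|T(e)\|\le C/n)\ge\alpha/2.\tag{4.1}$$

Fix $m$ with $2^m\ge8/\alpha$, and put $t=(1-\varepsilon)\sqrt{2\log k}$. Take $m$ disjoint blocks of $K=\lfloor k/m\rfloor$ coordinates. Choose $j_l$ uniformly from the $l$th block, independently of each other and of $e$. For $s\in\{-1,1\}^m$ put

$$b_s=tn^{-1/2}\sum_ls_l\theta_{j_l}.$$

Let $y^s$ be obtained from $e$ by adding $x_i^Tb_s$ at the leverage points. Then $y^s-Xb_s=e-X_0b_s$, where $X_0$ is $X$ with the leverage rows set to zero.

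Average the law of this vector over the $j_l$. Its density with respect to $N(0,I)$ converges in distribution, as $n\to\infty$, to a product of $m$ independent copies of

$$V=K^{-1}\sum_{j=1}^K\exp(tZ_j-t^2/2),$$

where the $Z_j$ are independent standard normal variables. Its total variation distance from $N(0,I)$ is the mean of the bounded variable $(1-\text{density})_+$. The limit of this distance is therefore at most $m\,\mathbb E|V-1|$.

Choose $1<q\le2$ with $q(1-\varepsilon)^2<1$. Independent centred variables satisfy $\mathbb E|\sum\xi_j|^q\le2\sum\mathbb E|\xi_j|^q$ [von Bahr and Esseen (1965)]. Hence

$$\mathbb E|V-1|^q\le8\big(k^{q(1-\varepsilon)^2}/K\big)^{q-1},$$

which tends to 0 as $k\to\infty$. By (4.1), for $k\ge k_0$ and large $n$ each event $A_s=\{\|T(y^s)-b_s\|\le C/n\}$ has probability at least $\alpha/4$. These probabilities sum to at least 2.

If $s$ and $s'$ differ in $j\ge1$ places, then $y^s$ and $y^{s'}$ differ in $j$ responses, while $\|b_s-b_{s'}\|=2t\sqrt{j/n}$. All the samples converge to $Q_*$ in probability. If $L_{1/2}(T,Q_*)<2t$, the $A_s$ are therefore pairwise disjoint on an event whose probability tends to 1. This is a contradiction. □

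4.2. *A bounded loss function.* Fix a smooth nonincreasing function $\chi$ which equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For $a\ge3$ and $\lambda>0$ put

$$\rho_\lambda(t)=\int_0^{|t|}2s\,\chi(s/\lambda-a)\,ds,\qquad\phi_\lambda(t)=t^2-\rho_\lambda(t),\qquad F_{P,\lambda}(b)=\int\rho_\lambda(y-x^Tb)\,dP .$$

We have $\rho_\lambda(t)=t^2$ for $|t|\le a\lambda$ and $\rho_\lambda\le\lambda^2(a+1)^2$. The ratio $\rho_\lambda(t)/t^2$ is nonincreasing in $|t|$. Integrating (1.1) with respect to $d\rho_\lambda$ therefore gives, with $d=d(P,P')$,

$$|F_{P,\lambda}-F_{P',\lambda}|\le\lambda^2(a+1)^2d+(e^{2d}-1)\min(F_{P,\lambda},F_{P',\lambda}).\tag{4.2}$$

We show that for $a$ slightly larger than $2\sqrt{\log k}$ this loss grows away from $\hat\beta$, whatever the design. Put

$$D(v)=\sum_i\min\big(1,(x_i^Tv)^2\big),\qquad\ell_i(s)=\sup\{\min(1,|x_i^Tv|):D(v)\le s\}.$$

LEMMA 4.1. *For $s\ge1$ we have $\sum_i\ell_i(s)^2\le12ks$.*

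PROOF. Retain each design point independently with probability $1/(4s)$. The leverages within the retained set sum to at most $k$. Fix $i$ and $v$ with $D(v)\le s$, and write $t_j=x_j^Tv$. By Markov's inequality, with probability at least $1/2$ the retained $j\ne i$ satisfy $\sum\min(1,t_j^2)\le1/2$, and hence $\sum t_j^2\le1/2$. If $i$ is also retained, its leverage is at least

$$\frac{t_i^2}{t_i^2+1/2}\ge\frac23\min(1,t_i^2).$$

Its expected contribution to the sum of the leverages is thus at least $\ell_i(s)^2/(12s)$. □

LEMMA 4.2. *For $\delta>0$ and $\kappa>4$ there is an $a_0=a_0(\delta,\kappa)$ with the following property. If $a^2\ge\kappa\log k+a_0$, then for every design, with probability at least $1-\delta$,*

$$F_{P,\lambda}(\hat\beta+v)-F_{P,\lambda}(\hat\beta)\ge\frac{\sigma^2}n\Big(\frac12D(v/\sigma)-1\Big)\qquad\text{for all }v\text{ and all }\lambda\ge\sigma.\tag{4.3}$$

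PROOF. Take $\sigma=1$, $\mu=\kappa^{-1/2}<1/2$ and $\eta=(1/2-\mu)/4$. Given $v$, write $t_i=x_i^Tv$, and choose $s\in\{1,2,4,\dots\}$ with $D(v)\le s\le2D(v)+1$. Put

$$I_s=\{i:\ell_i(s)=1\},\qquad J=\{i:|t_i|>1,\ |r_i-t_i|>a\}\subset I_s .$$

Then $n$ times the left side of (4.3) is at least

$$\sum_{i\notin J}(r_i-t_i)^2-\sum_ir_i^2+a^2|J|-U,\qquad U=\sum_{|t_i|\le1}\big(\phi_\lambda(r_i-t_i)-\phi_\lambda(r_i)\big).$$

Let $\xi_J$ be the fall in the minimal sum of squares when the observations in $J$ are deleted. Expand the inequality $\sum_{i\notin J}(r_i-\mu t_i)^2\ge\sum_ir_i^2-\xi_J$ and use it to bound $\sum_{i\notin J}r_it_i$. This gives

$$\sum_{i\notin J}(r_i-t_i)^2-\sum_ir_i^2\ge(1-\mu)\sum_{i\notin J}t_i^2-\xi_J/\mu\ge(1-\mu)D(v)-|J|-\xi_J/\mu .$$

It therefore suffices to show that, with probability at least $1-\delta$, for all $s$,

$$\xi_J/\mu\le(a^2-1)|J|+\eta s\quad\text{for all }J\subset I_s,\qquad\qquad\sup U\le\eta s,\tag{4.4}$$

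where the supremum is over $D(v)\le s$ and $\lambda\ge1$. Indeed the lower bound then becomes $(1-\mu)D(v)-2\eta s\ge D(v)/2-1$.

For fixed $J$, the variable $\xi_J$ is chi-squared with at most $|J|$ degrees of freedom. So $\mathbb E\exp(\mu\xi_J)\le(1-2\mu)^{-|J|/2}$. We sum over nonempty $J$ and use $|I_s|\le12ks$. The first part of (4.4) fails for a given $s$ with probability at most

$$e^{-\mu^2\eta s}\big(e^{12k\pi s}-1\big),\qquad\pi=(1-2\mu)^{-1/2}e^{-(a^2-1)/\kappa}.$$

As $a_0\to\infty$ we have $k\pi\to0$ uniformly in $k$. The sum of these probabilities over $s$ then tends to 0.

For $U$, let $\Pi_s$ be the orthogonal projection onto the column space of $X$ with the rows in $I_s$ set to zero. We have $|\phi_\lambda'(t)|\le2|t|$ and $|\phi_\lambda''(t)|\le Ca$, and both vanish for $|t|\le a$. All $i\notin I_s$ have $|t_i|<1$. Taylor's formula gives

$$U\le\sqrt s\,\|\Pi_s\phi_\lambda'(r)\|+\sum_i\ell_i(s)^2g(r_i),\qquad g(t)=Ca(|t|-a+2)_+,$$

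where $\phi_\lambda'$ acts coordinatewise. Put $\zeta=ka^4\exp(-(a-2)^2/2)$. Since $k\le\exp(a^2/4)$, $\zeta$ tends to 0 as $a_0\to\infty$, uniformly in $k$. By Lemma 4.1 and (1.3), the last sum has mean and variance at most $C\zeta s$.

The function $\psi_\lambda=\partial\phi_\lambda'/\partial\lambda$ is odd and satisfies $|\psi_\lambda'(t)|\le Ca^21\{|t|\ge a\lambda\}$. Apply (1.3) to each vector of an orthonormal basis of the range of $\Pi_s$. As $\phi'_\lambda(r)=0$ for large $\lambda$, we obtain

$$\mathbb E\sup_{\lambda\ge1}\|\Pi_s\phi_\lambda'(r)\|\le\int_1^\infty\mathbb E\|\Pi_s\psi_\lambda(r)\|\,d\lambda\le C\sqrt k\,a^2\int_1^\infty e^{-a^2\lambda^2/4}d\lambda\le C\sqrt\zeta .$$

For small $\zeta$ the second part of (4.4) thus fails with probability at most $C\sqrt{\zeta/s}/\eta$. The sum over $s$ again tends to 0. □

4.3. *Attaining the bound.* For the exponent $1/2$, an extension by convex minimization loses nothing in the constant.

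THEOREM 4.2. *For fixed $\delta>0$ the functional of Theorem 3.2 can be chosen so that $L_{1/2}(T,Q_*)\le(1+o(1))\sqrt{8\log k}$ as $k\to\infty$.*

PROOF. Fix $k$ and $\kappa>4$, and put $a^2=\kappa\log k+a_0(\delta/2,\kappa)$. Let $\mathfrak G$ consist of the $R(k,\delta/2)$-regular samples which satisfy (4.3). It is invariant and has probability at least $1-\delta$ for every design. The proof of Theorem 3.2 gives a $T_1\in\mathfrak T_{1/2}$ equal to $\hat\beta$ on $\mathfrak G$. We modify $T_1$ near the orbit $\mathfrak O$ of $Q_*$. By orthogonal invariance, $\|\cdot\|_{Q_*}$ is the Euclidean norm.

Let $P,P'\in\mathfrak G\cap B_\varepsilon(Q_*)$ and $v=\hat\beta'-\hat\beta$. Until (4.5), $o(1)$ refers to $\varepsilon\downarrow0$. By (3.3) both sample sizes tend to infinity. Lemmas 3.2 and 3.4 then give $\sigma,\sigma'\to1$ and $\hat\beta,\hat\beta'\to0$. The law of $|\theta^Tx|$ under $P$ tends to that of $|e_1|$, uniformly over unit $\theta$. Hence

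$$\sigma^2D(v/\sigma)/n=\int\min\big(\sigma^2,(x^Tv)^2\big)\,dP\ge(1-o(1))\|v\|^2,$$

and likewise for $P'$.

Take $\lambda=\max(\sigma,\sigma')$. Comparison with $Q_*$ in (4.2) shows that $F_{P,\lambda}\le1+o(1)$ at $\hat\beta$ and at $\hat\beta'$. Add (4.3) for $(P,v)$ and for $(P',-v)$, and apply (4.2) at both points. This gives

$$\|v\|^2\le(1+o(1))\big\{(2(a+1)^2+4)\,d+1/n+1/n'\big\}.$$

By Lemma 3.4, either $\|v\|\le Cd$ or $1/n+1/n'\le6d$. Put $L^2=2(a+1)^2+11$ and $w=\hat\beta-T_0$. Since $T_0$ is locally Lipschitz, invariance yields $\varepsilon_1>0$ and $C_1$ such that

$$\|w(P)-w(Q)\|_Q^2\le L^2d(P,Q),\qquad\|w(Q)\|_Q\le C_1u(Q),\tag{4.5}$$

whenever $P,Q\in\mathfrak G$, $d(Q,\mathfrak O)\le\varepsilon_1$ and $d(P,Q)\le\varepsilon_1$.

Choose $r>0$ with $4r^2\le L^2\varepsilon_1$. Let $w_Q(P)$ now be the projection of $w(P)$ onto $\{v:\|v\|_Q\le r\}$. For $Q\in\mathfrak W$ put

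$$H_Q(v)=\sup_{P\in\mathfrak G}\big\{\|v-w_Q(P)\|_Q^2-L^2d(P,Q)\big\}.$$

As $H_Q-\|\cdot\|_Q^2$ is convex, $H_Q$ has a unique minimizer $v(Q)$, and

$$H_Q(v)\ge H_Q(v(Q))+\|v-v(Q)\|_Q^2 .$$

Projection onto the ball does not increase $H_Q$, so $\|v(Q)\|_Q\le r$. For $Q,Q'$ near any given distribution, $|H_Q-H_{Q'}|\le(L^2+Cr^2)d(Q,Q')$ at both minimizers, with $C$ independent of $r$. Consequently

$$\|v(Q)-v(Q')\|_Q^2+\|v(Q)-v(Q')\|_{Q'}^2\le2(L^2+Cr^2)\,d(Q,Q').$$

Decrease $r$ so that $Cr^2\le1$ near $Q_*$. Let $T_2(Q)$ be $T_0(Q)$ plus the projection of $v(Q)$ onto the $\|\cdot\|_Q$-ball of radius $C_1u(Q)$. The projection is a contraction and depends on $Q$ in a locally Lipschitz way. So $T_2\in\mathfrak T_{1/2}$ and $L_{1/2}(T_2,Q_*)^2\le L^2+1$.

Let $Q\in\mathfrak G$ with $d(Q,\mathfrak O)\le\varepsilon_2=\min(\varepsilon_1,r/C_1)$. Then $\|w(Q)\|_Q\le r$. Moreover $H_Q(w(Q))\le0$, by (4.5) for $d(P,Q)\le\varepsilon_1$ and by the choice of $r$ otherwise. The term $P=Q$ gives $H_Q(v)\ge\|v-w(Q)\|_Q^2$. Hence $v(Q)=w(Q)$ and $T_2(Q)=\hat\beta$.

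Finally put

$$T=\chi_0T_2+(1-\chi_0)T_1,\qquad\chi_0(Q)=\chi\big(2d(Q,\mathfrak O)/\varepsilon_2-1\big).$$

This functional lies in $\mathfrak T_{1/2}$ and equals $\hat\beta$ on $\mathfrak G$. It satisfies $L_{1/2}(T,Q_*)^2\le2(a+1)^2+12$. Letting $\kappa\downarrow4$ sufficiently slowly as $k\to\infty$ proves the theorem. □

## 5. Designs with small leverage.

5.1. *Approximate symmetry.* Quadratic growth of the loss gives only the exponent $1/2$. To do better we use the fact that a function which is nearly symmetric about two points is nearly periodic, and so cannot grow quickly.

LEMMA 5.1. *Let $f,g:\mathbb R\to\mathbb R$ satisfy $|f-g|\le E$, and let $\ell\ge2$. Suppose that*

$$|f(t)-f(-t)|\le E,\qquad|g(1+t)-g(1-t)|\le E,\qquad0\le t\le\ell .$$

*Then $f(t)-f(0)\le2\ell E$ for some $t\in[\ell/2,\ell]$.*

PROOF. For $0\le t\le\ell-2$, consecutive terms of $f(t+2)$, $g(t+2)$, $g(-t)$, $f(-t)$, $f(t)$ differ by at most $E$. Hence $f(2j)-f(0)\le4jE$ for $j=\lfloor\ell/2\rfloor$. □

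Fix $1/2<p<1$, $H>0$ and the tuning constant $a$. Put

$$h_n=Hn^{1/p-2},\qquad\kappa_n=(nh_n)^{-1/2},\qquad\varepsilon_n=n^{-1/(2p)}.$$

Then $\varepsilon_n/\kappa_n=\sqrt{H/n}$ and $1/n\le\varepsilon_n=o(\kappa_n^2)$. If $h(X)\le h_n$ and $|v|_X\le\kappa_n$, then $|x_i^Tv|\le1$ for all $i$.

LEMMA 5.2. *For $\delta>0$ there is an $R$ such that, for every design with $h(X)\le h_n$, with probability at least $1-\delta$,*

$$|F_{P,\lambda}(\hat\beta+v)-F_{P,\lambda}(\hat\beta-v)|\le R\sigma^2\varepsilon_ne^{-\lambda/\sigma}\qquad\text{for all }|v|_X\le\sigma\kappa_n,\ \lambda\ge\sigma.\tag{5.1}$$

PROOF. Take $\sigma=1$ and $\tilde x_i=\kappa_nM^{-1/2}x_i$. Then $\|\tilde x_i\|\le1$ and $\sum\|\tilde x_i\|^2=k/h_n$. Write $v=\kappa_nM^{-1/2}w$ with $\|w\|\le1$. Since $\sum r_ix_i=0$, the difference in (5.1) equals $Z(w,\lambda)/n$, where

$$Z(w,\lambda)=\sum_i\big(\phi_\lambda(r_i+\tilde x_i^Tw)-\phi_\lambda(r_i-\tilde x_i^Tw)\big).$$

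For $\lambda\ge1$, the function $\phi_\lambda''(t)=\phi_1''(t/\lambda)$ and each of its derivatives in $(t,\lambda)$ are bounded and vanish for $|t|\le a\lambda$. Every partial derivative of $Z$ of order $0,\dots,k+1$ therefore has the form $\sum g_i(r_i)$, where $g_i$ is odd and $|g_i'(t)|\le C\|\tilde x_i\|1\{|t|\ge\lambda\}$. By (1.3) its second moment is at most $Ch_n^{-1}e^{-\lambda^2/2}$.

Sobolev's inequality bounds the supremum of $|Z|$ on $\{\|w\|\le1\}\times[j,j+1]$ by the $L_2$-norms of these derivatives. The expected supremum is thus at most $Ch_n^{-1/2}e^{-j^2/4}$. Summing over $j\ge1$ gives $\mathbb E\sup e^\lambda|Z|\le Ch_n^{-1/2}\le Cn\varepsilon_n$. Markov's inequality completes the proof. □

5.2. *The critical leverage.* We can now prove the converse of Theorem 3.1.

THEOREM 5.1. *For $1/2<p<1$, $H>0$ and $\delta>0$ there is a $T\in\mathfrak T_p$ such that $\mathbb P(T(P)=\hat\beta)\ge1-\delta$ for all designs with $h(X)\le Hn^{1/p-2}$ and all $\beta$ and $\sigma$.*

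PROOF. Let $\mathfrak G$ consist of the $R$-regular samples with $h(X)\le h_n$ which satisfy (4.3) and (5.1). It is invariant. For large $a$ and $R$ it has probability at least $1-\delta$ at each such design. By Theorem 2.1 and Lemma 3.4 it suffices to prove $\|v\|\le Cd^p$ for $v=\hat\beta'-\hat\beta\ne0$, assuming (3.4) with $n_0$ large.

If $d\ge\varepsilon_n$, this follows from (3.5). We may thus assume that $\tau=d/\varepsilon_n$ is bounded. This assumption survives an interchange of the samples, so we may also assume

$$\ell:=\sigma\kappa_n/|v|_X\le\sigma'\kappa_{n'}/|v|_{X'} .$$

Put $\lambda=\max(\sigma,\sigma')(1+|\log\tau|)$, $f(t)=F_{P,\lambda}(\hat\beta+tv)$ and $g(t)=F_{P',\lambda}(\hat\beta+tv)$. As $p<1$, we have $\tau(1+|\log\tau|)^2\le C\tau^p$. By (4.2) and (5.1), the three inequalities assumed in Lemma 5.1 hold with $E=C\varepsilon_n\tau^p$.

Since $D$ is nondecreasing along rays, (4.3) gives

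$$f(t)-f(0)\ge\sigma^2\Big(\tfrac12\kappa_n^2\min(1,t^2/\ell^2)-1/n\Big).\tag{5.2}$$

On the other hand, (4.3) for $P'$ gives $f(1)-f(0)\le2E+\sigma'^2/n'=o(\kappa_n^2)$. Hence $\ell\ge2$ if $n_0$ is large. Lemma 5.1 and (5.2) now give $\kappa_n^2\le C\ell E$. Therefore

$$\|v\|\le C|v|_X=C\sigma\kappa_n/\ell\le CE/\kappa_n\le Cn^{-1/2}\tau^p=Cd^p.\qquad\square$$

## 6. Heavy tailed designs.

6.1. *The rate.* The conflict also occurs at a single model with i.i.d. observations. Let $0<\nu<2$, and suppose that

$$G(|\theta^Tx|>t)\ge c_0t^{-\nu},\qquad G(\|x\|>t)\le C_0t^{-\nu}\qquad\text{for all }t\ge1,\ \|\theta\|=1.\tag{6.1}$$

Multivariate $t_\nu$-distributions are examples. For $0<p\le1$ define

$$\eta_n=\begin{cases}n^{-1},&p\nu\le1,\\ n^{-(\nu-1)/((p+1)\nu-2)},&p\nu>1,\end{cases}\qquad\qquad\omega_n=n^{-1/\nu}(n\eta_n)^{2/\nu-1}.$$

In both cases $1/n\le\eta_n\le n^{-1/2}$. In the second case $n\eta_n\to\infty$ and $\omega_n=\eta_n^p$. Thus $\omega_n$ is the rate stated in subsection 1.1.

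THEOREM 6.1. *Let $P$ be the empirical distribution of $n$ independent observations from $Q_{G,\beta,\sigma}$, where $G$ satisfies* (6.1).

(i) *If $T$ is equivariant and of order $p$ at this model, then for some $c>0$*

$$\limsup_n\mathbb P\big(\|T(P)-\beta\|\le c\sigma\omega_n\big)\le3/4 .$$

(ii) *For every $\delta>0$ there are a $T\in\mathfrak T_p$ and a $C$, depending on $G$, $p$ and $\delta$, such that*

$$\mathbb P\big(\|T(P)-\beta\|\le C\sigma\omega_n\big)\ge1-\delta$$

*for all large $n$. If $p\nu\le1$, then also $\mathbb P(T(P)=\hat\beta)\ge1-\delta$ for all large $n$.*

By equivariance the data may be taken from $Q_{G,0,1}$. We use the following consequences of (6.1), valid for $t\ge1$:

$$\int_{\|x\|\le t}\|x\|^2dG\le Ct^{2-\nu},\qquad\qquad\int_{\|x\|>t}\|x\|\,dG\le Ct^{1-\nu}\quad\text{if }\nu>1.\tag{6.2}$$

6.2. *Proof of the lower bound.* Apply Lemma 3.1 conditionally on $X$, with $b=\tau\omega_n\theta_1$. We choose $S$ and a fixed $\tau>0$ so that, for large $n$,

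$$\mathbb E\|\mu\|\le1/10,\qquad\mathbb P\big(\|T(y)-T(e)\|<\|b\|/3\big)\ge4/5.\tag{6.3}$$

This suffices. If $\mathbb P(\|T(e)\|\le\|b\|/3)\ge3/4$, then $\mathbb P(\|T(y)-b\|\le\|b\|/3)\ge13/20$. The three events would then intersect, contrary to the triangle inequality.

If $p\nu\le1$, take $S=\{i:\|x_i\|>1/\|b\|\}$. Both $\mathbb E|S|$ and $\mathbb E\|\mu\|^2$ are at most $Cn\|b\|^\nu=C\tau^\nu$. So (6.3) holds for small $\tau$.

If $p\nu>1$, take $S=\{i:\|x_i\|>K(n\eta_n^2)^{-1/\nu}\}$ with $K\ge1$. By (6.2), $\mathbb E\|\mu\|^2\le C\tau^2K^{2-\nu}$, and the expected proportion of changed responses is at most $C\tau K^{1-\nu}\eta_n$. Put $\tau=c_1K^{\nu/2-1}$, with $c_1$ so small that the first part of (6.3) holds. By Markov's inequality and the Hölder condition, for large $n$,

$$\|T(y)-T(e)\|\le CK^{-p\nu/2}\omega_n$$

with probability at least $4/5$, where $C$ does not depend on $K$. As $(p+1)\nu>2$, the right side is less than $\|b\|/3$ for large $K$. □

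6.3. *Proof of the upper bound.* Take $a=3$ and put $m_P(v)=\min(1,\|v\|_P)^\nu$. Let $\mathfrak G$ be the invariant set of $R$-regular samples whose parameters $(\beta,\sigma)$ satisfy, for all $v$ and all $\sigma\le\lambda\le2\sigma$,

$$F_{P,\lambda}(\beta+v)-F_{P,\lambda}(\beta)\ge\sigma^2\big(m_P(v)/R-R\eta_n\big),\tag{6.4}$$

$$|F_{P,\lambda}(\beta+v)-F_{P,\lambda}(\beta-v)|\le R\sigma^2\big(\eta_n+m_P(v)/(n\eta_n)\big),\tag{6.5}$$

$$\|\hat\beta-\beta\|_P\le Rn^{-1/\nu}.\tag{6.6}$$

We first show that $\mathfrak G$ has probability at least $1-\delta$ for large $R$ and $n$. As $P\to Q_{G,0,1}$ in probability, Lemma 2.1 allows us to replace $\|\cdot\|_P$ by the Euclidean norm, and $m_P$ by $m_0(v)=\min(1,\|v\|)^\nu$.

The number of $i$ with $|\theta^Tx_i|>\tau n^{1/\nu}$ has mean at least $c_0\tau^{-\nu}$. By (1.2) its largest deviation from the mean, over unit $\theta$, has expectation at most $C\tau^{-\nu/2}$. For small $\tau$ we therefore have $X^TX\ge\tau^2n^{2/\nu}I$ with probability close to 1. This gives (6.6), and Lemma 3.3 applies conditionally on $X$.

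The mean of $F_{P,\lambda}(v)-F_{P,\lambda}(0)$ is even in $v$. By (3.1) and (6.1) it is at least $cm_0(v)$. Let $Z(v,\lambda)$ be the deviation from this mean. For $\|v\|\le r$ and $1\le\lambda\le2$, the functions $\rho_\lambda(y-x^Tv)-\rho_\lambda(y)$ have envelope $C\min(1,r\|x\|)$. For each $\lambda$ they form a VC subgraph class, and their Lipschitz constant in $\lambda$ is bounded by a multiple of the envelope. For unrestricted $v$ the same holds with a constant envelope. So (1.2), (6.1) and (6.2) give

$$\mathbb E\sup_{m_0(v)\le s,\ 1\le\lambda\le2}|Z(v,\lambda)|\le C\sqrt{s/n},\qquad0<s\le1 .$$

Summing over dyadic $s$ yields, with $C$ independent of $K\ge1$,

$$\mathbb E\sup_{v,\lambda}\frac{|Z(v,\lambda)|}{K\eta_n+m_0(v)/(Kn\eta_n)}\le C .$$

Since $n\eta_n\ge1$, Markov's inequality with $K$ large gives (6.4) and (6.5).

Now let $P,P'\in\mathfrak G$ be as in Lemma 3.4, and assume (3.4) with $n_0$ large. By Lemma 3.2, $\sigma'/\sigma$ is close to 1, so $\lambda=\max(\sigma,\sigma')$ is admissible for both samples. Put $v=\beta'-\beta$ and $\bar d=d+\eta_n\le Cn^{-1/2}$. Adding (6.4) for the two samples and using (4.2) gives

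$$\|v\|\le C\bar d^{\,1/\nu}.\tag{6.7}$$

If $p\nu\le1$, then $\eta_n=1/n\le Cd$. Inequalities (6.6) and (6.7) give $\|\hat\beta-\hat\beta'\|\le Cd^{1/\nu}\le Cd^p$. Theorem 2.1 with $f=\hat\beta$ and $\eta=0$ completes the proof in this case.

If $p\nu>1$ and $v\ne0$, put $r=(n\eta_n\bar d)^{1/\nu}\le C$ and $\ell=r/\|v\|$. By (6.7), $\ell\ge c(n\eta_n)^{1/\nu}\ge2$. By (4.2) and (6.5), Lemma 5.1 applies to $F_{P,\lambda}(\beta+tv)$ and $F_{P',\lambda}(\beta+tv)$ with $E=C\bar d$. Together with (6.4) it gives $r^\nu\le C\ell\bar d$. Hence

$$\|v\|\le Cr^{1-\nu}\bar d=C(n\eta_n)^{1/\nu-1}\bar d^{\,1/\nu}=C\eta_n^{p-1/\nu}\bar d^{\,1/\nu}\le C\bar d^{\,p}.$$

As $n^{-1/\nu}\le\eta_n^p$, (6.6) gives the same bound for $\|\hat\beta-\hat\beta'\|$. Apply Theorem 2.1 with $f=\hat\beta$ and $\eta(P)=\eta_n$. The resulting functional satisfies $\|T(P)-\hat\beta\|\le C\eta_n^p=C\omega_n$ for $P\in\mathfrak G$ near the model, and (6.6) completes the proof. □
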